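\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\overline{\mathcal{L}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\y}{\bm{y}}

\begin{document}
\begin{frontmatter}
\title{A Sharp Generalization Threshold for Quasi-Monte Carlo Training of Deep Backward Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep backward dynamic programming (DBDP) solves nonlinear partial differential equations by minimizing empirical risks over neural networks. For a fixed network and smooth data, $m$ scrambled Sobol' points are known to give a generalization error $O(m^{-1+\varepsilon})$, against the bound $O(m^{-1/2+\varepsilon})$ for Monte Carlo (MC). A convergent method must let the network grow, and we show that the comparison is then reversed. For networks of fixed depth with $P$ polynomially bounded parameters in dimension $d\ge2$, MC training is consistent once $m\gg P\log P$. Training on scrambled Sobol' points is consistent if and only if $m\gg(P\log P)^d$. At this threshold, every empirical risk minimizer has a generalization error bounded away from zero, however smooth the equation is. Below it, the training loss tends to zero and near-minimizers can converge to an arbitrary continuous function. Consequently, training on Sobol' points suffers from the curse of dimensionality on equations for which MC training does not.
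\end{abstract}
\end{frontmatter}

\section{Introduction}

Many pricing and control problems lead to a semilinear parabolic partial differential equation (PDE)
\begin{equation}\label{eq:pde}
\partial_tu+\mathcal Au+f(t,x,u,\Sigma^\top D_xu)=0\ \text{ on }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
where $\mathcal A$ generates a diffusion $X$ with diffusion matrix $\Sigma$. We are interested in $u(0,\cdot)$ on a box $[a,b]^d$. The process $u(t,X_t)$ solves a backward stochastic differential equation~\cite{PP}, and deep learning solvers are built on this fact~\cite{HJE}. Among them, deep backward dynamic programming (DBDP)~\cite{HPW} fits one pair of networks at each time step by least squares. The loss is an expectation, so it is replaced by a mean over $m$ sample points. The price of this replacement is the generalization error.

Several authors have proposed taking these points from a quasi-Monte Carlo (QMC) rule instead of Monte Carlo (MC). See~\cite{MR,LMRS,KKNS} for parametric problems and~\cite{XFW} for linear Kolmogorov equations. The closest work to ours is that of Ouyang, Xiao and Wang~\cite{OXW}, who treat DBDP for nonlinear heat and Black--Scholes equations. For MC they obtain the rate $O(m^{-1/2+\varepsilon})$ with a constant polynomial in the size of the network. As in~\cite{BGJ}, this rules out the curse of dimensionality whenever networks of polynomial size are accurate enough. For nested scrambled Sobol' points they obtain $O(m^{-1+\varepsilon})$, with the network fixed. They leave open how the generalization error should be balanced against the other errors.

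This balance matters because the approximation error vanishes only when the network grows. The QMC analyses just cited rest on bounds for mixed derivatives of the network. They therefore fix the network or restrict its weights; see also~\cite{DFZ} for such bounds at initialization. They do not tell us how many QMC points a large network needs.

We answer this question in the setting of~\cite{OXW}. Consider networks of fixed depth with $P$ polynomially bounded parameters and clipped outputs, let $P\to\infty$, and put
\begin{equation}\label{eq:gamma}
\gamma=\frac{(P\log P)^d}{m}.
\end{equation}
MC training is consistent as soon as $P\log P=o(m)$. For scrambled Sobol' points there are three regimes.
\begin{itemize}
\item If $\gamma\to0$, the generalization error vanishes at every time step (Theorem~\ref{thm:upper}). The exponent is $d$, although the points have dimension $3d$.
\item If $\gamma$ stays between two positive constants, \emph{every} empirical risk minimizer is inconsistent (Theorem~\ref{thm:critical}).
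\item If $\gamma\to\infty$, the training loss at time zero vanishes, and near-minimizers can converge to any prescribed continuous function (Theorem~\ref{thm:super}).
\end{itemize}
The last two statements also hold without clipping, and for every equation in our class whose regression problem at time zero is not noiseless. They imply that the polynomial sample size of~\cite[Theorem~3]{OXW} has no analogue for Sobol' points, whichever width is chosen (Corollary~\ref{cor:curse}).

The mechanism is as follows. The digits of a Sobol' point that drive the Brownian increment are linear functions, over $\F_2$, of the digits that drive the state. Scrambling hides this relation, but it acts on each coordinate separately. At the relevant resolution it is described by $d$ tables with about $m^{1/d}$ entries each. A network that stores these tables can read the noise off its input. The effect is invisible to variance bounds, since for fixed $d$ every single integrand has variance at most a constant times the MC variance~\cite{Owen98}. It is thus different from the large gain coefficients of Sobol' points in high dimension~\cite{PO}. Other aspects of the dependence in scrambled nets are studied in~\cite{DG,WLD}. The fact that $P$ parameters can store $P\log P$ bits at fixed depth is known~\cite{Maass,SYZ}, and we use a version with explicit weight bounds.

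Section~\ref{sec:pre} describes the networks and the scheme. Section~\ref{sec:error} relates consistency to the generalization error. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:concl} concludes. Two network constructions are deferred to the appendices.

\section{Solving nonlinear PDEs by deep learning}\label{sec:pre}

Throughout, $d\ge2$ and the grid $0=t_0<\dots<t_N=T$ is fixed. Limits are taken as the width $w$ tends to infinity, with $m=2^n$ depending on $w$. Positive constants $c,C$ never depend on $w$ or $m$.

\subsection{Neural networks}

\begin{Definition}\label{def:net}
Fix $D\ge14$, $\kappa>0$ and $B\in(0,\infty]$. For $w\ge d$, let $\cU(\cdot;\theta):\R^d\to\R$ and $\cZ(\cdot;\theta):\R^d\to\R^d$ be fully connected networks with separate parameters. Each has $D$ hidden layers of width $w$, the activation is $\tanh$ or ReLU, and each output is clipped to $[-B,B]$. The vector $\theta$ of all weights and biases ranges over $\Theta=[-w^\kappa,w^\kappa]^P$.
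\end{Definition}

Thus $w^2\le P\le Cw^2$. The case of $\tanh$ and $B=\infty$ is the class used in~\cite{OXW}. We always assume $\kappa\ge\kappa_0(D)$ and $B\ge B_0$, where $B_0$ is a large enough constant depending on the PDE and the grid.

We say that a class of functions bounded by $1$ has \emph{index} $V\ge1$ if, for each $\delta\in(0,1]$, it is covered by $(e/\delta)^V$ balls of radius $\delta$ in the supremum norm.

\begin{lemma}\label{lem:index}
There is $C=C(D,\kappa)$ such that
\[
|\cU(x;\theta)|\le w^C(1+|x|),\qquad|\cU(x;\theta)-\cU(x;\theta')|\le w^C(1+|x|)\|\theta-\theta'\|_\infty,
\]
and likewise for $\cZ$. A class $\{\varphi_\theta\}_{\theta\in\Theta}$ bounded by $1$ with $\|\varphi_\theta-\varphi_{\theta'}\|_\infty\le w^{C'}\|\theta-\theta'\|_\infty$ has index $C''P\log P$.
\end{lemma}
\begin{proof}
Both activations are $1$-Lipschitz and vanish at $0$, so the two bounds follow by induction over the layers. A grid of mesh $\delta w^{-C'}$ in $\Theta$ has at most $(3w^{\kappa+C'}/\delta)^P$ points.
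\end{proof}

The next lemma lets us carry out all constructions with ReLU networks. We use it only with an absolute constant $C_1$, and this determines $\kappa_0(D)$.

\begin{lemma}\label{lem:sim}
Let $\kappa\ge\kappa_0(D,C_1)$. Take a ReLU network with at most $7$ hidden layers, width at most $w/4$ and parameters bounded by $w^{C_1}$. On $[-w,w]^d$, each of its outputs is within $1/w$ of the corresponding output, before clipping, of a network from Definition~\ref{def:net}.
\end{lemma}
\begin{proof}
See~\ref{app:sim}.
\end{proof}

\subsection{The DBDP scheme}

Let $\eta$ be uniform on $[a,b]^d$ and let $W$ be an independent Brownian motion. The forward process is of heat or Black--Scholes type:
\[
X_{t,j}=\eta_j+\mu t+\sigma W_{t,j}\qquad\text{or}\qquad X_{t,j}=\eta_j\exp\{(\mu-\sigma^2/2)t+\sigma W_{t,j}\}.
\]

\begin{Assumption}
The functions $g$ and $f(t,\cdot,\cdot,\cdot)$ are Lipschitz, uniformly in $t$. The functions $g$ and $f(\cdot,\cdot,0,0)$ are bounded. The Lipschitz constant $L_f$ of $f$ in its third argument satisfies $L_f\max_i(t_{i+1}-t_i)<1$.
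\end{Assumption}

This assumption is in force from now on. Consider step $i$ and write $h=t_{i+1}-t_i$. Following~\cite{OXW}, all variables of this step are generated from $y=(y',y'',y''')\in[0,1)^{3d}$ by
\[
\eta=a+(b-a)y',\qquad W_{t_i}=\sqrt{t_i}\,\Phi^{-1}(y''),\qquad W_{t_{i+1}}-W_{t_i}=\sqrt h\,\Phi^{-1}(y'''),
\]
where $\Phi$ is the standard normal distribution function. For a function $F$ of $y$, let $IF$ be its integral and let $QF=m^{-1}\sum_{p=0}^{m-1}F(\y_p)$ be its mean over the sample. Different steps use independent samples. Put
\[
\Xi=(1,\Phi^{-1}(y'''))\in\R^{1+d},\qquad A(x;u,z)=\big(u-hf(t_i,x,u,z),\sqrt h\,z\big)\in\R^{1+d},
\]
and $A_\theta(x)=A(x;\cU(x;\theta),\cZ(x;\theta))$. The loss and the empirical risk are
\[
\cL_i(\theta)=IG_\theta,\qquad\cL_i^{(m)}(\theta)=QG_\theta,\qquad G_\theta=\big(\hU_{i+1}(X_{t_{i+1}})-A_\theta(X_{t_i})\cdot\Xi\big)^2 .
\]
DBDP starts from $\hU_N=g$. For $i=N-1,\dots,0$ it selects $\hth_i\in\Theta$ and sets $\hU_i=\cU(\cdot;\hth_i)$ and $\hZ_i=\cZ(\cdot;\hth_i)$. A \emph{training rule} is a measurable selection with
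\[
\E\big[\cL^{(m)}_i(\hth_i)-\min_\Theta\cL_i^{(m)}\big]\to0\qquad\text{for all }i.
\]
Here and below, $\E$ refers to the randomness of the samples. Exact empirical risk minimization is a training rule, however ties are broken.

\section{Consistency and generalization error of DBDP}\label{sec:error}

Let $\theta_i^*$ minimize $\cL_i$ over $\Theta$. The \emph{generalization error} of step $i$ is $\E[\cL_i(\hth_i)-\cL_i(\theta_i^*)]$. For every training rule,
\begin{equation}\label{eq:basic}
\E[\cL_i(\hth_i)-\cL_i(\theta_i^*)]\le2\,\E\sup_\Theta|\cL_i-\cL_i^{(m)}|+o(1),
\end{equation}
and the last term is absent for exact minimizers.

If the true loss were minimized over all functions, DBDP would return the backward Euler approximation $(\bar u_i,\bar z_i)$ of~\eqref{eq:pde}; see~\cite{HPW}. It is defined by $\bar u_N=g$ and by the requirement that $A(x;\bar u_i(x),\bar z_i(x))$ be the conditional mean of $\bar u_{i+1}(X_{t_{i+1}})\Xi$ given $X_{t_i}=x$. Since $hL_f<1$, the map $A(x;\cdot,\cdot)$ is a bi-Lipschitz bijection, uniformly in $x$. By induction, $\bar u_i$ and $\bar z_i$ are bounded and continuous.

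We write $\hU_i\to\bar u_i$ if $\E I|(\hU_i-\bar u_i)(X_{t_i})|^2\to0$. A training rule is \emph{consistent} if $\hU_i\to\bar u_i$ and $\hZ_i\to\bar z_i$ for all $i$, so that only the time discretization error remains. Define the noise and the deviation
\[
\xi=\bar u_{i+1}(X_{t_{i+1}})-A(X_{t_i};\bar u_i,\bar z_i)\cdot\Xi,\qquad\psi_\theta=A_\theta(X_{t_i})-A(X_{t_i};\bar u_i,\bar z_i),
\]
and put $\cL_i^*=I\xi^2$ and $\bL_i^{(m)}(\theta)=Q(\xi-\psi_\theta\cdot\Xi)^2$. Convergence of $(\hU_i,\hZ_i)$ to $(\bar u_i,\bar z_i)$ is equivalent to $\E I|\psi_{\hth_i}|^2\to0$.

\begin{lemma}\label{lem:red}
Suppose that $\hU_{i+1}\to\bar u_{i+1}$. Then, uniformly over random $\theta\in\Theta$,
\begin{align}
(\E\cL_i(\theta))^{1/2}&=(\cL_i^*+\E I|\psi_\theta|^2)^{1/2}+o(1),\label{eq:red1}\\
(\E\cL_i^{(m)}(\theta))^{1/2}&=(\E\bL_i^{(m)}(\theta))^{1/2}+o(1).\label{eq:red2}
\end{align}
If $i=0$ or $B<\infty$, then also $\E\cL_i(\theta_i^*)\to\cL_i^*$.
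\end{lemma}
\begin{proof}
We have $G_\theta=(\xi-\psi_\theta\cdot\Xi+\epsilon)^2$ with $\epsilon=(\hU_{i+1}-\bar u_{i+1})(X_{t_{i+1}})$. Each sample point is uniform and independent of $\hU_{i+1}$, so $\E Q\epsilon^2=\E I\epsilon^2\to0$. Given $X_{t_i}$, the entries of $\Xi$ are orthonormal and orthogonal to $\xi$. Hence $I(\xi-\psi_\theta\cdot\Xi)^2=\cL_i^*+I|\psi_\theta|^2$. Minkowski's inequality now gives \eqref{eq:red1} and~\eqref{eq:red2}.

ReLU networks with one hidden layer are dense in the continuous functions on any compact set~\cite{LLPS}. With Lemma~\ref{lem:sim} this gives parameters with $I|\psi_\theta|^2\to0$, because either $X_{t_i}$ or the networks are bounded. Apply~\eqref{eq:red1} to these parameters and to $\theta_i^*$.
\end{proof}

\section{The analysis of the generalization error}\label{sec:main}

\subsection{Monte Carlo and replicated samples}

We start from a standard estimate. Write $\|\nu\|$ for the total variation of a signed measure.

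\begin{lemma}\label{lem:block}
Let $\nu_1,\dots,\nu_K$ be independent random signed measures, and let $\varphi$ range over a class of index $V$. Then, with an absolute constant,
\[
\E\sup_\varphi\Big|\sum_v\big(\nu_v(\varphi)-\E\nu_v(\varphi)\big)\Big|\le C\Big(V\sum_v\E\|\nu_v\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By symmetrization, the left side is at most $2\E\sup_\varphi|\sum_v\varepsilon_v\nu_v(\varphi)|$ with independent random signs $\varepsilon_v$. Given the measures, this process is sub-Gaussian for the metric $(\sum_v\|\nu_v\|^2)^{1/2}\|\varphi-\varphi'\|_\infty$. Apply Dudley's entropy bound~\cite[Corollary~2.2.8]{VW} and Jensen's inequality.
\end{proof}

\begin{Proposition}\label{prop:mc}
Let the sample consist of $K$ independent groups of equal size, each point being uniform. Let $M\ge1$ bound $|\hU_{i+1}(X_{t_{i+1}})|+|A_\theta(X_{t_i})|$ for all $\theta$. Then
\[
\E\sup_\Theta|\cL_i-\cL_i^{(m)}|\le CM^2d^{3/2}\sqrt{P\log P/K},
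\]
where $C$ depends only on $D,\kappa,T,\mu,\sigma,a,b$ and the Lipschitz constant of $f$.
\end{Proposition}
\begin{proof}
Condition on $\hU_{i+1}$. Write $G_\theta=\zeta\varphi_\theta$ with $\zeta=M^2|\Xi|^2(1+|X_{t_i}|)$. Then $\|\zeta\|_2\le CM^2d^{3/2}$, and $\{\varphi_\theta\}$ has index $CP\log P$ by Lemma~\ref{lem:index}. Apply Lemma~\ref{lem:block} with $\nu_v(\varphi)=m^{-1}\sum(\zeta\varphi)(\y_p)$, summed over group $v$. These measures satisfy $\E\|\nu_v\|^2\le\|\zeta\|_2^2/K^2$.
\end{proof}

MC is the case $K=m$. For $B<\infty$, backward induction with~\eqref{eq:basic} and Lemma~\ref{lem:red} shows that every MC training rule is consistent if $P\log P=o(m)$.

\subsection{Scrambled Sobol' points}

We recall the construction of~\cite{Sobol}; see also~\cite{DP}. Let $q_1(x)=x$, and let $q_2,q_3,\dots$ be the primitive polynomials over $\F_2$, ordered by degree. Put $e_j=\deg q_j$ and $\tau_s=\sum_{j\le s}(e_j-1)=O(s\log s)$. Digit $l$ of coordinate $j$ of the point $\alpha_p$ is the inner product over $\F_2$ of the binary digits of $p$ with a sequence $c_{j,l}$. The sequences $c_{j,1},c_{j,2},\dots$ are the rows of a unit upper triangular matrix. With $S$ the left shift, Sobol's recurrence reads
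\begin{equation}\label{eq:rec}
q_j(S)c_{j,l}=c_{j,l-e_j},\qquad\text{where }c_{j,l}=0\text{ for }l\le0.
\end{equation}
The first $s$ coordinates of $\alpha_0,\dots,\alpha_{m-1}$ form a $(\tau_s,n,s)$-net: each dyadic box of volume $2^{\tau_s}/m$ contains exactly $2^{\tau_s}$ points. Each single coordinate is a $(0,n,1)$-net.

Nested scrambling~\cite{Owen95} takes independent fair bits $\omega_j(v)$, one for each coordinate $j$ and finite binary word $v$. To every digit of coordinate $j$ of $\alpha_p$ it adds $\omega_j(v)$, where $v$ is the word formed by the preceding digits. From now on the sample $\y_0,\dots,\y_{m-1}$ is the result of this operation in dimension $3d$. Scrambling permutes the dyadic intervals of each length in each coordinate, so it preserves the net property. Each $\y_p$ is uniform, and by~\cite{Owen98},
\begin{equation}\label{eq:owen}
\E|QF-IF|^2\le2^{\tau_{3d}}3^{3d}\,\|F\|_2^2/m\qquad\text{for all }F\in L^2 .
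\end{equation}
A dyadic cube has \emph{level} $k$ if its side is $2^{-k}$.

The first lemma is a form of Tezuka's refinement of the net property~\cite{Tezuka}.

\begin{lemma}\label{lem:sep}
Let $dk\ge n+\tau_d$. For $0\le p<m$, every digit of $\alpha_p$ is a fixed $\F_2$-linear function of the first $k$ digits of its first $d$ coordinates.
\end{lemma}
\begin{proof}
Let $r_j=\lfloor k/e_j\rfloor$. The rows $c_{j,l}$ with $l\le r_je_j$ are independent, and by~\eqref{eq:rec} they lie in $\ker q_j(S)^{r_j}$. This kernel has dimension $r_je_j$, so they span it. The $q_j$ are coprime, so for $j\le d$ these rows together span $\ker\prod_jq_j(S)^{r_j}$. This is the solution space of a recurrence of order $\sum_jr_je_j\ge dk-\tau_d\ge n$, in which the first $n$ terms are arbitrary. Hence each of the $n$ digits of $p$ is a linear function of the stated digits. Every digit of $\alpha_p$ is in turn linear in the digits of $p$.
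\end{proof}

The second lemma expresses that fine digits are sufficiently independent. Let $E_r$ average a function over the level-$r$ cube containing $y'$, with $y''$ and $y'''$ held fixed.

\begin{lemma}\label{lem:fine}
Let $0\le r\le n$ and $\zeta\in L^2$, and let $\varphi$ range over a class of index $V$. Then
\begin{equation}\label{eq:fine}
\E\sup_\varphi|Q(\zeta\varphi)-QE_r(\zeta\varphi)|\le Cd\,\|\zeta\|_2\sqrt{V2^{-r}} .
\end{equation}
If the class consists of nonnegative functions of $y'$, then every random member $\widehat\varphi$ satisfies
\begin{equation}\label{eq:dom}
\E Q\widehat\varphi\le Cd\sqrt{V2^{-r}}+\max\{1,2^{\tau_d+dr}/m\}\,\E I\widehat\varphi .
\end{equation}
\end{lemma}
\begin{proof}
Let $E^{(j)}$ perform the averaging in coordinates $1,\dots,j$ only, so that $E^{(0)}$ is the identity and $E^{(d)}=E_r$. Fix $j\le d$. Condition on all bits except the $\omega_j(v)$ with $v$ of length at least $r$. Coordinate $j$ of each point is then uniform on its level-$r$ interval. So the conditional mean of $QE^{(j-1)}(\zeta\varphi)$ is $QE^{(j)}(\zeta\varphi)$.

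Group the points by the first $r$ digits of coordinate $j$ of $\alpha_p$. The $2^r$ groups have equal size and use disjoint sets of the remaining bits. Hence the measures
\[
\nu_v(\varphi)=\frac1m\sum_{p\text{ in group }v}E^{(j-1)}(\zeta\varphi)(\y_p)
\]
are conditionally independent. Unconditionally, $\E\|\nu_v\|^2\le4^{-r}\|\zeta\|_2^2$. Apply Lemma~\ref{lem:block} conditionally, use Jensen's inequality, and sum over $j$. This proves~\eqref{eq:fine}.

A level-$r$ cube contains at most $\max\{m2^{-dr},2^{\tau_d}\}$ of the points $\y_p'$. Therefore $QE_r\varphi\le\max\{1,2^{\tau_d+dr}/m\}I\varphi$ for all $\varphi\ge0$. Together with~\eqref{eq:fine} for $\zeta=1$, this gives~\eqref{eq:dom}.
\end{proof}

\subsection{Sample sizes above the threshold}

\begin{theorem}\label{thm:upper}
Let $B<\infty$ and let $\gamma$ be given by~\eqref{eq:gamma}. For every step $i$,
\[
\E\sup_\Theta|\cL_i-\cL_i^{(m)}|\le C\gamma^{1/(2d+2)} .
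\]
In particular, if $\gamma\to0$, then every training rule is consistent.
\end{theorem}
\begin{proof}
Condition on $\hU_{i+1}$ and write $X=X_{t_i}$. The function $\hU_{i+1}$ and the entries of $A_\theta$ are uniformly bounded. Expanding the square therefore writes $G_\theta$ as a finite sum of terms $\zeta\,\varphi_\theta(X)$. In each term, $|\zeta|\le C|\Xi|^2(1+|X|)$, and $\varphi_\theta(x)$ is a product of at most two entries of $A_\theta(x)$ divided by $C(1+|x|)$. By Lemma~\ref{lem:index}, $\{\varphi_\theta\}$ has index $V=CP\log P$. We treat one such term. We may assume $V^d\le m$, since otherwise the claim is trivial.

By~\eqref{eq:fine}, replacing the term by $E_r(\zeta\varphi_\theta(X))$ costs $C\sqrt{V2^{-r}}$, and it does not change the integral. What remains is the $L^1$ error of a kernel density estimate on $\R^d$, which we bound in the classical way~\cite{DGy}.

For fixed $(y'',y''')$, the map $y'\mapsto X$ is affine. Its determinant $\Delta=\Delta(y'')$ is constant or lognormal. Changing variables gives
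\[
E_r(\zeta\varphi(X))(y)=\int_{\R^d}\varphi(x)H_x(y)\,dx .
\]
Here $H_x(y)=2^{dr}\zeta(z,y'',y''')/\Delta$ if $x=X(z,y'')$ for some $z$ in the level-$r$ cube of $y'$, and $H_x(y)=0$ otherwise. Changing variables back,
\[
\int(1+|x|)^{2d}\|H_x\|_2^2\,dx=2^{dr}\,I\big[(1+|X|)^{2d}\zeta^2/\Delta\big]\le C2^{dr}.
\]
The weight $(1+|x|)^{-2d}$ is integrable. So~\eqref{eq:owen} and the Cauchy--Schwarz inequality yield
\[
\E\sup_{|\varphi|\le1}\big|(Q-I)E_r(\zeta\varphi(X))\big|\le\int\E|QH_x-IH_x|\,dx\le C\sqrt{2^{dr}/m}.
\]
Let $2^r$ be the largest power of two not exceeding $(Vm)^{1/(d+1)}$, which is at most $m$. Both errors are then at most $C(V^d/m)^{1/(2d+2)}$. Consistency follows from~\eqref{eq:basic} and Lemma~\ref{lem:red} by backward induction.
\end{proof}

\subsection{Sample sizes at the threshold}

Fix a level $k$. The \emph{label} $[y']\in\F_2^{dk}$ of $y'\in[0,1)^d$ is obtained by undoing the scrambling on the first $k$ digits of each coordinate. Thus $[\y'_p]$ lists the first $k$ digits of the first $d$ coordinates of $\alpha_p$. Given an integer $\ell\ge4$, call $y'$ \emph{regular} if the fractional part of each $2^ky'_j$ is at most $1-1/\ell$. The irregular points have measure at most $d/\ell$.

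There are $2^{dk}$ labels. The next result computes any linear function of the label with a network that can store only about $2^k$ bits.

\begin{Proposition}\label{prop:decode}
Let $J\subset[0,1)^d$ be a dyadic cube of level $k_0\le k$, and let $\Lambda:\F_2^{dk}\to\F_2^s$ be linear. Suppose that
\begin{equation}\label{eq:table}
2^{k-k_0}\le\ell^2\lfloor\tfrac12\log_2\ell\rfloor .
\end{equation}
For every realization of the scrambling there is a ReLU network with $6$ hidden layers, width at most $9ds\ell$ and outputs in $[0,1]^{s+1}$ that has the following property. At each regular $y'$ its last output is $\bm1_J(y')$, and if also $y'\in J$, its other outputs are $\Lambda[y']$. The parameters are bounded by $2^k(d\ell)^C$ with an absolute constant $C$.
\end{Proposition}
\begin{proof}
See~\ref{app:decode}.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $B\le\infty$ and $\cL_0^*>0$. Suppose that $\gamma$ stays between two positive constants. Then no training rule is consistent. More precisely, if $\hU_1\to\bar u_1$, which is automatic for $N=1$, then
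\begin{equation}\label{eq:lower}
\liminf\E[\cL_0(\hth_0)-\cL_0(\theta_0^*)]>0 .
\end{equation}
If $B<\infty$, there is moreover $\gamma_*>0$ such that, when $\gamma\le\gamma_*$, the computed solution itself satisfies $\liminf\E I|(\hU_0-\bar u_0)(\eta)|^2>0$.
\end{theorem}
\begin{proof}
A consistent rule has $\hU_1\to\bar u_1$, so we assume this. We work at step $0$, where $X_{t_0}=\eta$, and write $\hth=\hth_0$. We identify $\eta$ with $y'$ as the input of the networks.

\emph{Step 1: a network can detect positive noise.} The function $\xi$ of $(y',y''')$ is continuous, has mean zero and is not identically zero. So there are $c_0\in(0,1]$ and dyadic cubes $J_0,J_1\subset[0,1)^d$ of some level $l$ such that $\xi\ge c_0$ on $J_0\times J_1$. Put
\[
k=\lceil(n+\tau_d)/d\rceil,\qquad s=dl,\qquad\ell=\lfloor w/(72ds)\rfloor .
\]
By Lemma~\ref{lem:sep}, a linear map $\Lambda$ sends $[\y'_p]$ to the first $l$ digits of the last $d$ coordinates of $\alpha_p$, for all $p$. Scrambling permutes the level-$l$ cubes. Hence there is a random $\beta\in\F_2^s$ such that $\y'''_p\in J_1$ exactly when $\Lambda[\y'_p]=\beta$.

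Since $\gamma$ is bounded below, $2^k\le Cm^{1/d}\le Cw^2\log w$. Thus~\eqref{eq:table} holds for large $w$ with a constant $k_0\ge l$. Let $J\subset J_0$ be any cube of level $k_0$, and let $(o_1,\dots,o_{s+1})$ be the outputs in Proposition~\ref{prop:decode}. Define
\[
\Gamma_J=\Big(o_{s+1}-\sum_{j\le s}|o_j-\beta_j|\Big)_+ .
\]
Each $|o_j-\beta_j|$ is affine in $o_j\in[0,1]$, so $\Gamma_J$ is a ReLU network with $7$ hidden layers and values in $[0,1]$. Whenever $\y'_p$ is regular,
\begin{equation}\label{eq:Gamma}
\Gamma_J(\y'_p)=\bm1_{J\times J_1}(\y'_p,\y'''_p).
\end{equation}

\emph{Step 2: the training loss falls below the noise level.} Choose ReLU networks $U^\circ,Z^\circ$ with one hidden layer that converge uniformly to $\bar u_0,\bar z_0$ on $[a,b]^d$. Let the convergence be so slow that their widths are at most $w/8$ and their parameters are at most $w$. Put $\lambda=c_0/2$. By Lemma~\ref{lem:sim}, some random $\widetilde\theta\in\Theta$ realizes $(U^\circ+\lambda\Gamma_J,Z^\circ)$ up to a uniform error $o(1)$.

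For all $x,u,z$ we have
\begin{equation}\label{eq:shift}
A(x;u+\lambda,z)-A(x;u,z)=(\varsigma,0),\qquad c':=(1-hL_f)\lambda\le\varsigma\le c_0 .
\end{equation}
On $J\times J_1$ this gives $(\xi-\varsigma)^2\le\xi^2-c'c_0$. Each $\y'_p$ is irregular with probability $o(1)$, and $\psi_{\widetilde\theta}$ is bounded. So~\eqref{eq:Gamma} yields $\E\bL_0^{(m)}(\widetilde\theta)\le\cL_0^*-c_1+o(1)$, where $c_1=c'c_0|J||J_1|$. By~\eqref{eq:red2} and the definition of a training rule,
\begin{equation}\label{eq:gain}
\E\bL_0^{(m)}(\hth)\le\cL_0^*-c_1+o(1).
\end{equation}

\emph{Step 3: the overfit cannot be confined to a small set.} Let $\varphi_\theta=\min\{|\psi_\theta|^2,1\}$. These are functions of $y'$, and they form a class of index $V=CP\log P$. Pointwise,
\[
\xi^2-(\xi-\psi_\theta\cdot\Xi)^2\le\min\{\xi^2,2|\xi||\Xi||\psi_\theta|\}\le(\xi^2+2|\xi||\Xi|)\,\varphi_\theta^{1/2}.
\]
Take $\theta=\hth$, apply $\E Q$, and use~\eqref{eq:gain} and the Cauchy--Schwarz inequality. This gives $\E Q\varphi_{\hth}\ge c_2>0$ for large $w$.

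Now apply~\eqref{eq:dom} with $MV\le2^r<2MV$, where $M$ is a constant. Since $d\ge2$ and $\gamma$ is bounded above, $r\le n$ for large $w$. We obtain
\begin{equation}\label{eq:domM}
\E Q\varphi_{\hth}\le CM^{-1/2}+(1+CM^d\gamma)\,\E I\varphi_{\hth}.
\end{equation}
Fix $M$ with $CM^{-1/2}\le c_2/2$. Then $\liminf\E I|\psi_{\hth}|^2>0$. So the rule is not consistent, and~\eqref{eq:lower} follows from Lemma~\ref{lem:red}.

\emph{Step 4: the error is not confined to $\hZ_0$.} Let $B<\infty$ and $\gamma\le\gamma_*$, so that all $\psi_\theta$ are uniformly bounded. Theorem~\ref{thm:upper}, \eqref{eq:basic} and Lemma~\ref{lem:red} give $\E I|\psi_{\hth}|^2\le C\gamma_*^{1/(2d+2)}+o(1)$. By~\eqref{eq:dom} with $r=\lfloor(n-\tau_d)/d\rfloor$, a bound of the same form holds for $\E Q|\psi_{\hth}|^2$ when $\gamma_*\le1$.

Suppose that $\hU_0\to\bar u_0$ along a subsequence. The argument for~\eqref{eq:domM}, applied to the bounded class $|\cU(\cdot;\theta)-\bar u_0|^2$ with arbitrary $M$, gives $\E Q|\hU_0-\bar u_0|^2\to0$. Let $\psi^\circ$ be the deviation of the pair $(\bar u_0,\hZ_0)$. Then
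\[
\E\bL_0^{(m)}(\hth)=\E Q(\xi-\psi^\circ\cdot\Xi)^2+o(1),\qquad\E Q|\psi^\circ\cdot\Xi|\le C\gamma_*^{1/(4d+4)}+o(1).
\]
Keep $\hZ_0$, and replace $\hU_0$ by the network that realizes $U^\circ+\lambda\Gamma_J$. By \eqref{eq:Gamma} and~\eqref{eq:shift}, the resulting decreases of $\E\bL_0^{(m)}$, summed over all level-$k_0$ cubes $J\subset J_0$, equal
\[
\E Q\big[\bm1_{J_0\times J_1}\varsigma\,(2\xi-\varsigma-2\psi^\circ\cdot\Xi)\big]+o(1)\ \ge\ c'c_0|J_0||J_1|-C\gamma_*^{1/(4d+4)}+o(1).
\]
The constants on the right do not involve $k_0$ or $\gamma_*$. So the sum is bounded below by a positive constant if $\gamma_*$ is small. The number of cubes $J$ is fixed, so one of them lowers $\E\bL_0^{(m)}$ by a positive constant. By~\eqref{eq:red2}, this contradicts the definition of a training rule.
\end{proof}

For $B<\infty$ and the same networks and sample sizes, exact MC minimizers have generalization error $O(m^{-(d-1)/(2d)})$ by Proposition~\ref{prop:mc}. Theorem~\ref{thm:critical} covers analytic data, such as the heat equation with $f=0$ and $g(x)=\cos x_1$. It is compatible with the rate $O(m^{-1+\varepsilon})$ of~\cite{OXW}, but it shows that the constant in that rate is at least $c(P\log P)^{d(1-\varepsilon)}$.

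\subsection{Sample sizes below the threshold}

\begin{theorem}\label{thm:super}
Let $B\le\infty$, $\gamma\to\infty$ and $\hU_1\to\bar u_1$. For every continuous $v:[a,b]^d\to\R$ with $|v|\le B$, there are random $\hth_0\in\Theta$ such that
\[
\E\cL_0^{(m)}(\hth_0)\to0\qquad\text{and}\qquad\E I|\cU(\eta;\hth_0)-v(\eta)|^2\to0 .
\]
\end{theorem}
\begin{proof}
Fix $l\ge1$. Put $k=\lceil(n+\tau_d+l)/d\rceil$, $s=dl+l$ and $\ell=\lfloor w/(72ds)\rfloor$. Let $\Lambda_1:\F_2^{dk}\to\F_2^{dl}$ be the map of Step~1 above. The labels of the sample form a subspace of dimension $n\le dk-l$. So some surjective linear map $\Lambda_2:\F_2^{dk}\to\F_2^l$ vanishes on them. The set $\{y':\Lambda_2[y']=0\}$ contains the whole sample and has measure $2^{-l}$.

Since $\gamma\to\infty$, we have $2^k=o(w^2\log w)$. Hence, for large $w$, Proposition~\ref{prop:decode} applies to $(\Lambda_1,\Lambda_2)$ with $k_0=0$.

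For $x\in[a,b]^d$, $\beta_1\in\F_2^{dl}$ and $\beta_2\in\F_2^l$, define $\Psi(x,\beta_1,\beta_2)$ as follows. If $\beta_2\ne0$, it equals $v(x)$. If $\beta_2=0$, it is the solution $u$ of
\[
u-hf(0,x,u,0)=\bar u_1(X_{t_1}).
\]
Here $X_{t_1}$ is computed from $\eta=x$, with $y'''$ at the centre of the level-$l$ cube to which the scrambling sends $\beta_1$. These solutions are bounded independently of $l$, and we take $B_0$ to exceed their bound by $1$.

For fixed $l$, only finitely many functions $\Psi$ can occur, and each is continuous. Approximate each of them within $2^{-l}$ by a ReLU network with one hidden layer. These networks do not depend on $w$. Feed the appropriate one with $x$ and the outputs of Proposition~\ref{prop:decode}. Realize the result as $\cU(\cdot;\theta)$ by Lemma~\ref{lem:sim}, and take $\cZ(\cdot;\theta)=0$.

At irregular points the output is bounded independently of $w$, so these points contribute $o(1)$. At a regular sample point the residual is, up to $O(2^{-l})+o(1)$, the change in $\bar u_1(X_{t_1})$ caused by rounding $y'''$ to level $l$. By bounded convergence, $\limsup_w\E\bL_0^{(m)}(\theta)$ tends to zero as $l\to\infty$. Also $\limsup_w\E I|\cU(\eta;\theta)-v(\eta)|^2\le C2^{-l}$. Let $l$ grow slowly with $w$ and apply~\eqref{eq:red2}.
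\end{proof}

This proof uses only that the randomization permutes dyadic intervals in each coordinate and makes each point uniform. It therefore also covers digital shifts and linear matrix scrambling followed by a digital shift.

\begin{Corollary}\label{cor:iff}
Let $B<\infty$ and $\cL_0^*>0$. All training rules on scrambled Sobol' points are consistent if and only if $m/(P\log P)^d\to\infty$.
\end{Corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. Otherwise $\gamma$ has a limit in $(0,\infty]$ along a subsequence. If $\hU_1\not\to\bar u_1$ for some rule, we are done. If not, apply Theorem~\ref{thm:critical}, or Theorem~\ref{thm:super} with $v\ne\bar u_0$.
\end{proof}

\subsection{The curse of dimensionality}

We now let $d$ vary. Take $B=\infty$ and the heat equation with
\begin{equation}\label{eq:example}
N=T=\sigma=1,\qquad\mu=0,\qquad[a,b]=[0,1],\qquad g(x)=\cos x_1,\qquad f=f_0(x_1).
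\end{equation}
Then $\bar u_0=e^{-1/2}\cos x_1+f_0(x_1)$, $\bar z_0=(-e^{-1/2}\sin x_1,0,\dots,0)$ and $\cL_0^*>0$. Moreover,
\[
\cL_0(\theta)-\cL_0^*=I|\cU(\eta;\theta)-\bar u_0(\eta)|^2+I|\cZ(\eta;\theta)-\bar z_0(\eta)|^2 .
\]
Let $m(\delta,d)$ be the least $m_0$ with the following property: for \emph{some} width and \emph{some} choice of exact minimizers, $\E[\cL_0(\hth_0)-\cL_0^*]\le\delta$ for all powers of two $m\ge m_0$. This is the guarantee in~\cite[Theorem~3]{OXW}, optimized over the width.

\begin{Corollary}\label{cor:curse}
There is a bounded Lipschitz function $f_0:\R\to\R$ for which the following holds in~\eqref{eq:example}.
\begin{enumerate}
\item For MC, $m(\delta,d)\le(d/\delta)^C$ for all $d\ge2$ and $\delta\in(0,1)$, with $C$ independent of $d$ and $\delta$.
\item For scrambled Sobol' points, $m(\delta,d)\ge\delta^{-d/8}$ for all $d\ge2$ and $\delta<\delta_0(d)$.
\end{enumerate}
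\end{Corollary}
\begin{proof}
For any bounded Lipschitz $f_0$, piecewise linear interpolation in $x_1$ and Lemma~\ref{lem:sim} give an approximation error at most $\delta/2$ with $w=\max\{d,\lceil C/\delta\rceil\}$. By Lemma~\ref{lem:index}, Proposition~\ref{prop:mc} applies with $M\le w^C$. With~\eqref{eq:basic}, this proves the first claim.

For the second, let $f_0(x)=\sum_{j\ge1}\varepsilon_jj^{-3}\sin(\pi jx)$ with independent random signs. This function is bounded and Lipschitz. Fix $F\in L^2([0,1]^d)$, and let $F_j$ be its coefficients for the orthonormal functions $\sqrt2\sin(\pi jx_1)$. By Hoeffding's inequality, with probability at least $1-e^{-w^3/8}$ we have $\varepsilon_jF_j\le0$ for at least $w^3/4$ indices $j\le w^3$. In that event $\|F-f_0\|_2^2\ge w^{-15}/8$.

By Lemma~\ref{lem:index}, the functions $\cU(\cdot;\theta)-e^{-1/2}\cos x_1$ on $[0,1]^d$ have a $w^{-8}$-net of size $\exp\{O(w^2\log^2w)\}$. By a union bound and the Borel--Cantelli lemma, we can fix the signs so that, for every $d$ and all large $w$,
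\[
\min_\Theta\cL_0-\cL_0^*\ge w^{-16}.
\]
The network classes increase with $w$. So for small $\delta$, any width that attains the accuracy $\delta$ satisfies $w\ge\delta^{-1/16}$.

Let $m$ be the largest power of two not exceeding $(P\log P)^d$. By Theorem~\ref{thm:critical}, for large $w$ every choice of minimizers has expected excess risk at least some $c(d)>0$ at this $m$. For small $\delta$ it follows that $m(\delta,d)>m\ge w^{2d}\ge\delta^{-d/8}$.
\end{proof}

For near-minimizers, the failure occurs already at a fixed accuracy and a polynomial width.

\begin{Corollary}\label{cor:highdim}
Take $f_0=0$ in~\eqref{eq:example}, so that $\bar u_0=u(0,\cdot)$. There is an absolute constant $C$, and for each $\delta>0$ a constant $C_\delta$, with the following property. For all $d\ge2$, $w\ge C_\delta d^C$ and $m\le w^d$, some random $\theta\in\Theta$ satisfies
\[
\E\cL_0^{(m)}(\theta)\le\delta\qquad\text{and}\qquad\E I|\cU(\eta;\theta)-u(0,\eta)|^2\ge1-\delta .
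\]
\end{Corollary}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:super} with $v=u(0,\cdot)+1$. Only the first coordinate of the increment matters, so we may take $s=2l$. The function $\Psi$ then depends only on $x_1$ and on $2l$ bits. Hence $l$ and the networks approximating $\Psi$ depend only on $\delta$. It remains to ensure~\eqref{eq:table} and to make $d/\ell$ small. Since $\tau_d=O(d\log d)$, we have $2^k\le2^{l+1}d^{C'}w$ with an absolute $C'$, while $\ell=\lfloor w/(144dl)\rfloor$. Both requirements hold for $w\ge C_\delta d^{C'+2}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under empirical risk minimization, $m$ scrambled Sobol' points can train a network only as long as $P\log P\ll m^{1/d}$, while $m$ independent points suffice for $P\log P\ll m$. This constrains the trade-off raised in~\cite{OXW}. If the accuracy $\delta$ calls for $\delta^{-\alpha}$ parameters, then Sobol' points need at least of order $\delta^{-\alpha d}$ samples, in the sense of Corollary~\ref{cor:curse}. With clipped networks, MC needs $O(\delta^{-\alpha-2}\log(1/\delta))$.

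Independent replicates, which are commonly used for confidence intervals~\cite{JHOS}, remove the problem. With about $m^\varepsilon$ independent scramblings of $m^{1-\varepsilon}$ points each, Proposition~\ref{prop:mc} restores a polynomial sample size. Any uniform bound $O(m^{-1+\varepsilon})$ for a fixed network survives as $O(m^{-1+2\varepsilon})$.

Our lower bounds concern the step at time zero, with constants that depend on the time grid. They use weights of polynomial size, so they do not apply under weight restrictions such as those of~\cite{LMRS,KKNS}. They are statements about minimizers and near-minimizers of the empirical risk. We do not claim that stochastic gradient descent finds such networks, in particular when every batch is freshly scrambled. Finally, the threshold in Theorem~\ref{thm:upper} is sharp, but we do not claim that the power $1/(2d+2)$ is.

\appendix

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

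For ReLU it suffices to add zero neurons and identity layers. For $\tanh$ we use the finite difference method of~\cite{DLM}. Let $M\ge2$, $\delta=M^{-5}$ and $|x|\le M$. Put
\[
p_1=\delta^{-1}\tanh(\delta x),\qquad p_2=\tfrac12(1+\tanh(Mx)).
\]
Then $|p_1-x|\le\delta^2M^3$ and $|xp_2-x_+|\le|x|e^{-2M|x|}\le1/M$. Since $\tanh''(1)\ne0$, Taylor's formula gives
\[
\frac{\tanh(1+\delta p_1+\delta p_2)-\tanh(1+\delta p_1)-\tanh(1+\delta p_2)+\tanh1}{\delta^2\tanh''(1)}=p_1p_2+O(\delta M^3).
\]
So two $\tanh$ layers with at most three neurons each, and with weights $O(M^{10})$, reproduce $x_+$ within $O(1/M)$. Replace every ReLU neuron in this way. Reach depth $D$ by layers that apply $x\mapsto p_1$ to each hidden value.

In the original network, all pre-activations on $[-w,w]^d$ and all Lipschitz constants of layers are at most $w^C$, with $C=C(C_1)$. The total error is therefore at most $1/w$ if $M$ is a sufficiently large fixed power of $w$. All parameters are then bounded by a fixed power of $w$. \qed

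\section{Proof of Proposition~\ref{prop:decode}}\label{app:decode}

We first build a lookup table, in the spirit of~\cite{Maass,SYZ}. Let $\lambda=\lfloor\frac12\log_2\ell\rfloor$, so that $\lambda2^\lambda\le\ell$. Let $\mathsf T:\{0,\dots,\ell^2\lambda-1\}\to\{0,1\}$ be arbitrary. Suppose that $x\in[0,\ell^2\lambda)$ has fractional part at most $1-1/\ell$, and write
\[
\lfloor x\rfloor=(n_1\ell+n_2)\lambda+n_3,\qquad0\le n_1,n_2<\ell,\quad0\le n_3<\lambda .
\]
The ramp $\chi(x)=\ell\big((x+1/\ell)_+-x_+\big)$ satisfies $\chi(x-j)=\bm1\{x\ge j\}$ for every integer $j$. A real value can be carried through a layer by two neurons.

The first three layers compute, in turn,
\[
n_1=\sum_{j=1}^{\ell-1}\chi(x-j\ell\lambda),\qquad n_2=\sum_{j=1}^{\ell-1}\chi(x-n_1\ell\lambda-j\lambda),\qquad n_3=\sum_{j=1}^{\lambda-1}\chi\big(x-(n_1\ell+n_2)\lambda-j\big).
\]
The third layer also computes all indicators $\bm1\{n_1=j\}$ and $\bm1\{n_2=j\}$, each by a hat function with three neurons.

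Let $\mathsf N(j',j)<2^\lambda$ be the integer whose binary digits are the $\lambda$ entries of $\mathsf T$ starting at $(j'\ell+j)\lambda$. The fourth layer computes
\[
\sum_{j=0}^{\ell-1}\Big(\sum_{j'=0}^{\ell-1}\mathsf N(j',j)\bm1\{n_1=j'\}-2^\lambda\big(1-\bm1\{n_2=j\}\big)\Big)_+=\mathsf N(n_1,n_2).
\]
Now $\mathsf T(\lfloor x\rfloor)$ is a function of the integer $\mathsf N(n_1,n_2)+2^\lambda n_3\in[0,\ell)$. The fifth layer computes it by piecewise linear interpolation. This network has width at most $8\ell$ and parameters at most $\ell^C$.

Next put $x_j=2^k(y'_j-a_j)$, where $a_j$ is the left endpoint of side $j$ of $J$. For $y'\in J$, block $j$ of the label $[y']$ depends only on $\lfloor x_j\rfloor\in[0,2^{k-k_0})$. This is where we use that scrambling acts on each coordinate separately. By linearity, each of the $s$ bits of $\Lambda[y']$ has the form
\[
\mathsf T_1(\lfloor x_1\rfloor)+\dots+\mathsf T_d(\lfloor x_d\rfloor)\pmod2
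\]
for tables $\mathsf T_j$, which have admissible size by~\eqref{eq:table}. Run the $ds$ table networks in parallel. In the sixth layer, compute each parity from the integer sum in $\{0,\dots,d\}$ by a piecewise linear function with values in $[0,1]$.

The last output is $\big(\sum_j[\chi(x_j)-\chi(x_j-2^{k-k_0})]-d+1\big)_+$. It lies in $[0,1]$ and equals $\bm1_J(y')$ at regular points. The total width is at most $8ds\ell+4d\le9ds\ell$, and the parameters are bounded as claimed. \qed

\end{document}
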